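# Instance optimal adaptive finite element methods for mixed control-state constraints, uniformly in the Lavrentiev parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** We study distributed linear-quadratic control of $-\Delta+c$ on a polygon under a pointwise constraint $\varepsilon u+\beta y\le\psi$ imposed away from the Dirichlet boundary. This covers state constraints, their Lavrentiev regularization, and control constraints. We approximate one linear combination of the state and the adjoint state by $C^1$ elements of degree at least six, augmented by the corner singular functions, and leave the constraint undiscretized. We assume that the obstacle is continuous, that one combination of the data lies in $H^2$, and that the discrete problems are solved exactly. The residual estimator is then reliable, and efficient up to oscillation, without a consistency error. For a small bulk parameter, the usual adaptive loop is instance optimal for the sum of the oscillation and the errors in the control, state, adjoint state and multiplier. This sum is $O(N^{-1})$ on $N$ triangles, whatever the active set. All constants are independent of $\varepsilon$ and $\beta$. In contrast, there is a fixed Lipschitz obstacle for which piecewise polynomial controls of fixed degree on bisection meshes cannot do better than $N^{-1/2}$ uniformly in $\varepsilon$.

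## 1 Introduction

For elliptic boundary value problems, adaptive finite element methods with bulk marking are known to converge at optimal rates (cf. [2, 7, 12, 13, 28]). Instance optimality is a stronger property: each computed mesh competes with every mesh that is smaller by a fixed factor. It was established for the Poisson equation with a modified maximum strategy in [11], and recently for a space-time method in [15]. In optimal control, optimal rates are available for control constraints and sufficiently fine initial meshes [17].

Pointwise state constraints $y\le\psi$ are harder, because their multipliers are measures [9]. They are often replaced by the Lavrentiev constraints $\varepsilon u+y\le\psi$ [24], and one then needs estimates that survive the limit $\varepsilon\to0$. On quasi-uniform meshes with $N$ triangles, the general a priori bounds for the control in [5, 10, 22] are at best of order $N^{-1/2}$ in this limit. Hoppe and Kieweg [23] observed that the a posteriori theory for control constraints gives constants of order $\varepsilon^{-2}$, and they proposed an estimator whose constants do not depend on $\varepsilon$. Their upper bound contains a consistency error that involves the unknown solution, and they studied the adaptive loop by experiment. Computable upper bounds for state constraints were later given in [25, 26]. For the related plate obstacle problem, the upper bound in [6] contains additional square root terms. We know of no published optimality result that is uniform in $\varepsilon$.

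Here we construct an adaptive method for the constraint $\varepsilon u+\beta y\le\psi$ and prove the following, uniformly in $\varepsilon$ and $\beta$. The total error is the sum of the $L^2$-errors in the control, the state and the adjoint state, the $H^{-2}$-error in the multiplier lumped at the vertices, and an oscillation term.

- The estimator is equivalent to the total error, and also to an unconstrained best approximation error (Theorem 6.1).
- The adaptive loop converges linearly, and it is instance optimal if the bulk parameter is small (Theorem 7.1).
- In that case the total error is $O(N^{-1})$ for every continuous obstacle (Theorem 8.1). Neither strict complementarity nor any regularity of the active set is needed.

The rate $N^{-1}$ is sharp. Moreover, it cannot be reached uniformly in $\varepsilon$ by improving the estimator of [23]. For small $\varepsilon>0$ the optimal control can develop a layer that is absent for $\varepsilon=0$. This layer limits every method with piecewise polynomial controls of fixed degree on bisection meshes to $N^{-1/2}$ (Theorem 9.2).

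Our discretization therefore differs from that of [23]. Its starting point is that the multiplier cancels from the equation for $\alpha\beta y+\varepsilon p$, where $p$ is the adjoint state and $\alpha$ the control cost. We approximate this one function by $C^1$ elements of degree at least six, augmented by the corner singular functions. The control is recovered by a pointwise formula, as in variational discretization [21, 22]. For $\varepsilon=0$ we obtain a conforming method for the familiar fourth order variational inequality [5].

We work in two dimensions, impose the constraint away from the Dirichlet boundary (see Remark 2.4), and require one combination of the data to lie in $H^2$. The discrete problems are assumed to be solved exactly, and we count triangles rather than arithmetic operations.

Several tools are borrowed. Treating the discrete multiplier as a load is due to Braess [4]. Nodal Dirac multipliers are measured in $H^{-2}$ in [6], and indicators for point loads appear in [1]. The localization of best errors follows Veeser [29], the lattice of meshes is taken from [11], and nested $C^1$ spaces are used adaptively in [8]. For $\varepsilon>0$ our scheme is nonlinear and in general does not minimize an energy. We replace orthogonality by Hilbert's inequality over a window of levels, in the spirit of the arguments for linear problems in [14, 16].

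Section 2 reformulates the optimality system, and Sects. 3 and 4 describe the method. Reliability and efficiency are the subjects of Sects. 5 and 6. Instance optimality is proved in Sect. 7 and the rate in Sect. 8. The two lower bounds are given in Sect. 9.

## 2 The constrained distributed control problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon. Each side belongs either to the closed Dirichlet part $\Gamma_D$ or to the Neumann part $\Gamma_N$. The endpoints of the sides are called corners, and the angle $\pi$ is allowed. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_{j,D}$ and $|\cdot|_{j,D}$ for the norm and seminorm of $H^j(D)$. For a finite measure $\mu$ on $\overline\Omega$, we write $\langle\mu,w\rangle=\int w\,d\mu$ and denote its total variation by $|\mu|$.

Let $c\ge0$, with $c>0$ if $\Gamma_D=\emptyset$. With homogeneous boundary conditions, $A=-\Delta+c$ is self-adjoint and positive definite in $L^2(\Omega)$. We denote its domain by $Y$ and set
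$$G:=A^{-1},\qquad \|v\|_Y:=\|Av\|,\qquad W:=\{v\in H^2(\Omega)\mid v|_{\Gamma_D}=0,\ \partial_\nu v|_{\Gamma_N}=0\}.$$

We use the following regularity results (cf. [19, Sect. 2.4] and [18, Sect. 4.4]). One has $Y=W\oplus S$, where $S$ is spanned by finitely many explicit singular functions. Each is a radial cutoff times a harmonic function that is homogeneous of some degree in $(0,1)$ about a corner. In particular, $AS\subset Y$, and $Y$ embeds in a Hölder space. For convex $\Omega$ with pure Dirichlet or pure Neumann conditions, $S=\{0\}$. Writing $v=v_W+v_S$, one has for some $t\in(2,\infty)$
$$\|v_W\|_{2,\Omega}+\|v_S\|_Y\lesssim\|v\|_Y,\qquad \|v_W\|_{W^{2,t}(\Omega)}\lesssim\|Av\|_{L^t(\Omega)}.\tag{2.1}$$
For a measure $\mu$, define $G\mu\in L^2(\Omega)$ by $(G\mu,\phi)=\langle\mu,G\phi\rangle$. Stampacchia's truncation argument [27] gives $\|G\phi\|_\infty\lesssim\|\phi\|_{L^{t/(t-1)}(\Omega)}$, so that by duality
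$$\|G\mu\|_{L^t(\Omega)}\lesssim|\mu|.\tag{2.2}$$

The constants in $\lesssim$ and $\approx$ may depend on $\Omega,\Gamma_D,c,S,\alpha$, and on the polynomial degree and initial mesh of Sect. 3. They never depend on $\varepsilon$, $\beta$, the data, or the current mesh.

Let $K\subset\overline\Omega\setminus\Gamma_D$ be compact. Let $\psi\in C(K)$, $y^d,u^d\in L^2(\Omega)$, $\alpha>0$, and
$$\varepsilon,\beta\in[0,1],\qquad\max(\varepsilon,\beta)=1.$$
The problem is
$$\min\ \tfrac12\|y-y^d\|^2+\tfrac\alpha2\|u-u^d\|^2\quad\text{subject to}\quad y=Gu,\quad \varepsilon u+\beta y\le\psi\ \text{on }K.\tag{2.3}$$
For $\varepsilon>0$ the constraint is understood almost everywhere. The Lavrentiev case is $\beta=1$. We set
$$\kappa:=\alpha\beta^2+\varepsilon^2\approx1,\qquad f:=\frac{\alpha(\varepsilon u^d+\beta y^d)}\kappa,\qquad g:=\frac{\alpha\beta u^d-\varepsilon y^d}\kappa,$$
so that $y^d=\beta f-\varepsilon g$ and $u^d=\beta g+\varepsilon f/\alpha$. **We assume throughout that $g\in H^2(\Omega)$.**

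A *multiplier* is a finite nonnegative measure $\sigma$ carried by $K$. If $\varepsilon>0$, it is required to have a density in $L^2(\Omega)$. If $\varepsilon=0$, we read $\varepsilon\sigma$ as zero.

**Theorem 2.1** *Problem (2.3) has a unique solution. It is characterized by the existence of $p\in L^2(\Omega)$ and a multiplier $\sigma$ with*
$$y=Gu,\qquad p=G(y-y^d+\beta\sigma),\tag{2.4a}$$
$$p+\alpha(u-u^d)+\varepsilon\sigma=0,\tag{2.4b}$$
$$\varepsilon u+\beta y\le\psi\ \text{on }K,\qquad\langle\sigma,\varepsilon u+\beta y-\psi\rangle=0.\tag{2.4c}$$

This is standard [9, 24]. For $\varepsilon>0$ the operator $\varepsilon+\beta G$ is an isomorphism of $L^2(\Omega)$. For $\varepsilon=0$ Slater's condition holds, since $Y$ contains a function that is positive on $K$ (see Sect. 3).

With $\xi\in Y$ and a multiplier $\sigma$ we associate
$$y=\beta\xi+\varepsilon(A\xi-g),\qquad p=\varepsilon\xi-\alpha\beta(A\xi-g),\qquad u=\beta A\xi+\frac\varepsilon\alpha(f-\xi-\sigma).\tag{2.5}$$
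These functions satisfy (2.4b), and
$$\kappa\xi=\alpha\beta y+\varepsilon p,\qquad\kappa(A\xi-g)=\varepsilon y-\beta p.\tag{2.6}$$
We call $(\xi,\sigma)$ *admissible* if (2.4c) holds as well. For $\varepsilon>0$ this means precisely that
$$\sigma=\frac\alpha{\varepsilon^2}\,\mathbf 1_K\max\Big(0,\ \beta y+\varepsilon u^d-\frac\varepsilon\alpha p-\psi\Big).\tag{2.7}$$
For $v\in Y$ and any finite measure $\mu$ we define the residual
$$r(v,\mu):=\alpha(Av-g)+G(v-f+\mu)\in L^2(\Omega).$$

**Lemma 2.2** *The functions (2.5) and the residual $r=r(\xi,\sigma)$ satisfy*
$$y=Gu+\frac\varepsilon\alpha r,\qquad p=G(y-y^d+\beta\sigma)-\beta r.\tag{2.8}$$
*The solutions of (2.4) correspond exactly to the admissible pairs with $r=0$.*

*Proof* Apply $G$ to $u$ and to $y-y^d+\beta\sigma=\varepsilon A\xi+\beta(\xi-f+\sigma)$, and use $G(\xi-f+\sigma)=r-\alpha(A\xi-g)$. This gives (2.8). Hence an admissible pair with $r=0$ solves (2.4).

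Conversely, let (2.4) hold and put $\xi:=(\alpha\beta y+\varepsilon p)/\kappa$. By (2.4b),
$$\kappa\xi=G\big(\alpha\beta u+\varepsilon\beta\sigma+\varepsilon(y-y^d)\big)=G(\varepsilon y-\beta p+\kappa g).$$
Thus $\xi\in Y$ and (2.6) holds. This implies (2.5), and then (2.8) gives $r=0$. □

**Lemma 2.3** *Consider two admissible pairs and denote differences of corresponding quantities by $\delta$. Then $\rho:=(\delta r,A\delta\xi)$ satisfies*
$$\alpha\|\delta u\|^2+\|\delta y\|^2\le\frac\kappa\alpha\,\rho,\tag{2.9}$$
$$\|\delta\xi\|_Y+\|\delta u\|+\|\delta y\|+\|\delta p\|+\|G\delta\sigma\|\lesssim\|\delta r\|,\tag{2.10}$$
$$\|\delta\xi\|_Y^4\lesssim\rho\,\|\delta r\|^2.\tag{2.11}$$

*Proof* By (2.4b) and (2.8),
$$\begin{aligned}\alpha\|\delta u\|^2+(\varepsilon\delta\sigma,\delta u)&=-\langle\delta y+\beta\delta\sigma,G\delta u\rangle+\beta(\delta r,\delta u)\\&=-\|\delta y\|^2-\beta\langle\delta\sigma,\delta y\rangle+\Big(\delta r,\ \beta\delta u+\frac\varepsilon\alpha(\delta y+\beta\delta\sigma)\Big).\end{aligned}$$
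By (2.4b) and (2.6), the last term equals $\alpha^{-1}(\delta r,\varepsilon\delta y-\beta\delta p)=\kappa\rho/\alpha$. Condition (2.4c) gives $\langle\delta\sigma,\varepsilon\delta u+\beta\delta y\rangle\ge0$, and (2.9) follows.

Next, $(\varepsilon+\beta G)A\delta\xi=\delta y=G\delta u+\frac\varepsilon\alpha\delta r$. Therefore
$$A\delta\xi=Q_1\delta u+\alpha^{-1}Q_2\delta r,\qquad Q_1:=G(\varepsilon+\beta G)^{-1},\quad Q_2:=\varepsilon(\varepsilon+\beta G)^{-1},\tag{2.12}$$
where $Q_1=I$ and $Q_2=0$ if $\varepsilon=0$. The spectral theorem gives $\|Q_1\|\le\max(1,\|G\|)$ and $0\le Q_2\le I$. Hence $\|\delta\xi\|_Y\lesssim\rho^{1/2}+\|\delta r\|$. Since $\rho\le\|\delta r\|\,\|\delta\xi\|_Y$, we obtain $\|\delta\xi\|_Y\lesssim\|\delta r\|$ and $\rho\lesssim\|\delta r\|^2$. Now (2.10) follows from (2.5), (2.9) and the definition of $r$.

Finally, we test (2.12) with $\delta r$ and find
$$\|Q_2\delta r\|^2\le(Q_2\delta r,\delta r)=\alpha\rho-\alpha(Q_1\delta u,\delta r)\lesssim\rho^{1/2}\|\delta r\|.$$
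Also $\|\delta u\|^2\lesssim\rho\lesssim\rho^{1/2}\|\delta r\|$. Inserting both bounds in (2.12) proves (2.11). □

From now on, $(\xi,\sigma)$ and $(y,u,p)$ denote the exact solution.

**Remark 2.4** Suppose the constraint is imposed on all of $\overline\Omega$, with $\psi$ and $u^d$ continuous and $\psi>0$ on $\Gamma_D$. Consider those $\varepsilon$ for which $\psi-\varepsilon u^d\ge c_0>0$ on $\Gamma_D$. There is $w\in Y$ with $w<\psi$, and $Q_1Aw$ is a feasible control. Thus $y$ and the regularized adjoint state $\bar p=G(y-y^d)$ of [23] are uniformly bounded in $Y$. They are therefore equicontinuous, and they vanish on $\Gamma_D$. The maximum principle gives $p\ge\bar p$, so $\psi\le\beta y+\varepsilon u^d-\varepsilon\bar p/\alpha$ holds $\sigma$-almost everywhere. Hence $\sigma$ vanishes on a fixed open neighborhood of $\Gamma_D$. The solution is then that of (2.3), with $K$ the complement of this neighborhood.

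## 3 Finite element approximation

Let $\mathcal T_0$ be a conforming triangulation into closed triangles, admissibly labeled for newest vertex bisection. We assume that all corners are vertices and that no triangle meets both $K$ and $\Gamma_D$. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection.

We put $h_T:=|T|^{1/2}$. The patch $\omega_T$ is the union of the triangles that touch $T$. For a vertex $z$ or an edge $E$, the patches $\omega_z$ and $\omega_E$ are the unions of the triangles containing it. We set $h_z:=\operatorname{diam}\omega_z$ and denote the piecewise linear hat function at $z$ by $\lambda_z$.

Let $\mathcal B(\mathcal T)$ be the set of triangles that are bisected in passing from $\mathcal T_0$ to $\mathcal T$, so that $\#\mathcal B(\mathcal T)=\#\mathcal T-\#\mathcal T_0$. We use three known facts [2, 11, 28].

- **(M1)** Up to similarity, only finitely many triangles and patches occur.
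- **(M2)** For $\mathcal T,\mathcal T'\in\mathbb T$ there are meshes $\mathcal T\vee\mathcal T'$ and $\mathcal T\wedge\mathcal T'$ in $\mathbb T$ whose sets $\mathcal B$ are the union and the intersection of $\mathcal B(\mathcal T)$ and $\mathcal B(\mathcal T')$. Each triangle of $\mathcal T\wedge\mathcal T'$ belongs to $\mathcal T$ or to $\mathcal T'$.
- **(M3)** If $\mathcal T_{j+1}$ is the coarsest refinement of $\mathcal T_j$ in which all triangles of $\mathcal M_j\subset\mathcal T_j$ are bisected, then $\#\mathcal T_\ell-\#\mathcal T_0\lesssim\sum_{j<\ell}\#\mathcal M_j$.

Fix $k\ge6$ and define the nested spaces
$$W_{\mathcal T}:=\{v\in W\mid v|_T\in P_k,\ T\in\mathcal T\},\qquad Y_{\mathcal T}:=W_{\mathcal T}\oplus S.$$
The discrete problem is to find an admissible pair $(\xi_{\mathcal T},\sigma_{\mathcal T})$ with $\xi_{\mathcal T}\in Y_{\mathcal T}$ and
$$\alpha(A\xi_{\mathcal T}-g,Aw)+(\xi_{\mathcal T}-f,w)+\langle\sigma_{\mathcal T},w\rangle=0,\qquad w\in Y_{\mathcal T}.\tag{3.1}$$
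Equivalently, $r_{\mathcal T}:=r(\xi_{\mathcal T},\sigma_{\mathcal T})$ is orthogonal to $AY_{\mathcal T}$. We define $y_{\mathcal T},p_{\mathcal T},u_{\mathcal T}$ by (2.5). For $\varepsilon>0$ this gives
$$u_{\mathcal T}=\min\big(u^d-p_{\mathcal T}/\alpha,\ (\psi-\beta y_{\mathcal T})/\varepsilon\big)\quad\text{on }K.$$

**Lemma 3.1** *For each vertex $z\notin\Gamma_D$ there is $\varphi_z\in W_{\mathcal T}$, supported in $\omega_z$, with $\varphi_z\ge\lambda_z^6$ and $\|D^j\varphi_z\|_\infty\lesssim h_z^{-j}$ for $j\le2$. It equals one at $z$ and vanishes at all other vertices.*

*Proof* On a triangle with barycentric coordinates $\lambda_0=\lambda_z,\lambda_1,\lambda_2$, put $b_i:=\nabla\lambda_0\cdot\nabla\lambda_i/|\nabla\lambda_i|^2$ and
$$\varphi_z:=\lambda_0^6+6\lambda_0^5(\lambda_1+\lambda_2)+30\lambda_0^4\lambda_1\lambda_2+15\lambda_0^2\lambda_1^2(\lambda_0-2b_2\lambda_2)^2+15\lambda_0^2\lambda_2^2(\lambda_0-2b_1\lambda_1)^2.$$
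On the edge $\lambda_2=0$ the trace is $\lambda_0^6+6\lambda_0^5\lambda_1+15\lambda_0^4\lambda_1^2$, which depends only on the edge. The gradient there is $60\lambda_0^3\lambda_1^2(\nabla\lambda_0-b_2\nabla\lambda_2)$, which is tangential. The edge $\lambda_1=0$ is treated in the same way. On $\lambda_0=0$ the function and its gradient vanish. Thus $\varphi_z$ is continuous, has zero normal derivative on every edge, and vanishes on $\Gamma_D$. The remaining properties are read off from the formula. □

A multiple of the sum of these functions on $\mathcal T_0$ gives
$$w_0\in W_{\mathcal T_0},\qquad w_0\ge1\ \text{on }K,\qquad\|w_0\|_Y\lesssim1.\tag{3.2}$$

The discrete problem is solvable on every mesh. For $\varepsilon>0$, inserting (2.7) turns (3.1) into a finite dimensional Lipschitz continuous equation. It is strongly monotone by (2.9), because $\|\delta y\|=\|(\varepsilon+\beta G)A\delta\xi\|\ge\varepsilon\|\delta\xi\|_Y$. For $\varepsilon=0$, the discrete problem is the optimality system for minimizing $\frac\alpha2\|Av-g\|^2+\frac12\|v-f\|^2$ over all $v\in Y_{\mathcal T}$ with $v\le\psi$ on $K$. This semi-infinite program has a Slater point by (3.2). Its multiplier need not be unique, and everything below holds for any choice.

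For $w\in H^2(T)$ we set $e_T(w):=\min_{P\in P_k}|w-P|_{2,T}$.

**Lemma 3.2** *For each $w\in W$ there is $Iw\in W_{\mathcal T}$ such that, for all $T\in\mathcal T$,*
$$\sum_{j=0}^2h_T^{j-2}|w-Iw|_{j,T}+h_T^{-1}\|w-Iw\|_{L^\infty(T)}\lesssim\sum_{T'\subset\omega_T}e_{T'}(w).\tag{3.3}$$

*Proof* Let $P$ be the piecewise polynomial that attains $e_T(w)$ on each $T$, normalized so that $w-P$ and its gradient have mean zero on $T$. By the Poincaré and Sobolev inequalities, (3.3) holds with $P$ in place of $Iw$.

On an interior edge, the *defects* of a piecewise polynomial are the jumps of its value and of its normal derivative. On $\Gamma_D$ the defect is its value, and on $\Gamma_N$ its normal derivative. We measure them in $L^2(E)$ with the weight $|E|^{-3/2}$ for values and $|E|^{-1/2}$ for derivatives. Since $w\in W$, the trace inequality bounds the defects of $P$ on $E$ by a multiple of $\sum_{T\subset\omega_E}e_T(w)$.

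Let $F$ be a vertex or an edge. The sum of the defects over the edges containing $F$ is a seminorm on the finite dimensional space of piecewise polynomials on $\omega_F$. By (M1) and scaling, its kernel contains an element $P_F$ with
$$\|P-P_F\|_{L^\infty(\omega_F)}\lesssim\operatorname{diam}(\omega_F)\sum_{T\subset\omega_F}e_T(w).\tag{3.4}$$

The Argyris degrees of freedom for $P_k$ are the derivatives up to order two at each vertex, $k-5$ values and $k-4$ normal derivatives inside each edge, and the moments against $P_{k-6}$. We define $Iw|_T$ by taking those attached to $F$ from $P_F|_T$, and the moments from $P|_T$.

On an edge $E$ with endpoints $z,z'$, the trace of $Iw|_T$ is determined by the traces of $P_z,P_{z'},P_E$ on $E$. Its normal derivative is determined by their normal derivatives on $E$. These three functions have no defects on $E$, so $Iw\in W_{\mathcal T}$. Finally, (3.4) bounds the degrees of freedom of $Iw-P$, and scaling gives (3.3). □

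## 4 The residual-type error estimator and the adaptive algorithm

Let $v\in Y_{\mathcal T}$ and $q:=Av-g$. The element residual is $\mathcal Lv:=\alpha(-\Delta q+cq)+v-f$, computed triangle by triangle. On interior edges, $[\cdot]$ denotes the jump. We set $[q]:=q$ and $[\partial_\nu q]:=0$ on $\Gamma_D$, and $[q]:=0$ and $[\partial_\nu q]:=\partial_\nu q$ on $\Gamma_N$. For $w\in W$, Green's formula gives
$$(r(v,\mu),Aw)=\sum_T(\mathcal Lv,w)_{0,T}+\alpha\sum_E\Big(([\partial_\nu q],w)_{0,E}-([q],\partial_\nu w)_{0,E}\Big)+\langle\mu,w\rangle.\tag{4.1}$$
The part $Av_S\in Y$ of $q$ is handled by self-adjointness and produces no edge terms. We define
$$\operatorname{res}_T(v)^2:=h_T^4\|\mathcal Lv\|_{0,T}^2+h_T\|[q]\|_{0,\partial T}^2+h_T^3\|[\partial_\nu q]\|_{0,\partial T}^2,$$
$$\eta_{\mathcal T}(T)^2:=\operatorname{res}_T(\xi_{\mathcal T})^2+h_T^2\,\sigma_{\mathcal T}(T)^2.\tag{4.2}$$
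For $\mathcal M\subset\mathcal T$ we put $\eta_{\mathcal T}(\mathcal M)^2:=\sum_{T\in\mathcal M}\eta_{\mathcal T}(T)^2$. The estimator is $\eta_{\mathcal T}:=\eta_{\mathcal T}(\mathcal T)$. For $\mu\ge0$ we also write $m_{\mathcal T}(\mu)^2:=\sum_{T\in\mathcal T}h_T^2\mu(T)^2$.

Let $\operatorname{osc}_T(v)$ be defined like $\operatorname{res}_T(v)$, after subtracting from each residual its $L^2$-projection onto $P_k$ on $T$ or on the respective edge. It depends on $v$ only through $v_S$. We set $\operatorname{osc}_T:=\operatorname{osc}_T(\xi_S)$ and $\operatorname{osc}_{\mathcal T}^2:=\sum_{T\in\mathcal T}\operatorname{osc}_T^2$. If $S=\{0\}$, this is a pure data oscillation. In all cases it does not increase under refinement, and
$$\operatorname{osc}_T\lesssim h_T^2\big(\|\mathcal L\xi_S\|_{0,T}+|g|_{2,T}\big),\qquad\sum_{T\in\mathcal T}|\operatorname{osc}_T(v)-\operatorname{osc}_T|^2\lesssim\|v-\xi\|_Y^2.\tag{4.3}$$
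The first bound follows from the trace and Poincaré inequalities. The second follows from (2.1) and $\dim S<\infty$.

Let $M_{\mathcal T}$ be the span of the Dirac measures $\delta_z$ at the vertices $z\notin\Gamma_D$. For a multiplier $\mu$, the lumped measure $\hat\mu:=\sum_z\langle\mu,\lambda_z\rangle\delta_z$ belongs to $M_{\mathcal T}$. With $\|\mu\|_{-2}:=\sup_{w\in W\setminus\{0\}}\langle\mu,w\rangle/\|w\|_Y$, the error is
$$\operatorname{err}_{\mathcal T}:=\|u-u_{\mathcal T}\|+\|y-y_{\mathcal T}\|+\|p-p_{\mathcal T}\|+\|\sigma-\hat\sigma_{\mathcal T}\|_{-2}.\tag{4.4}$$
It also bounds the $Y$-errors, and hence the $H^1$-errors, of the auxiliary states $Gu_{\mathcal T}$ and $G(y_{\mathcal T}-y^d)$ used in [23].

**Adaptive algorithm.** Fix $\theta\in(0,1]$. For $\ell=0,1,2,\dots$:

1. Solve the discrete problem on $\mathcal T_\ell$.
2. Choose $\mathcal M_\ell\subset\mathcal T_\ell$ of minimal cardinality with $\eta_\ell(\mathcal M_\ell)^2\ge\theta\eta_\ell^2$.
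3. Construct $\mathcal T_{\ell+1}$ as in (M3).

Here and below, the index $\ell$ stands for $\mathcal T_\ell$. The next lemma describes how the two parts of (4.2) respond to perturbations.

**Lemma 4.1** (a) *For $v,v'\in Y_{\mathcal T}$,*
$$\sum_{T\in\mathcal T}|\operatorname{res}_T(v)-\operatorname{res}_T(v')|^2\lesssim\|v-v'\|_Y^2.$$

(b) *Let $v,v'\in Y$, and let $\mu,\mu'$ be multipliers such that $r(v,\mu)-r(v',\mu')$ is orthogonal to $AW_{\mathcal T}$. Then there are numbers $d_T\ge0$ with*
$$h_T\mu(T)\lesssim h_T\mu'(\omega_T)+d_T\quad(T\in\mathcal T),\qquad\sum_{T\in\mathcal T}d_T^2\lesssim\|v-v'\|_Y^2.$$

*Proof* For (a), apply inverse estimates to the piecewise polynomial $(v-v')_W$. The part $s=(v-v')_S$ enters only through $\|\alpha A^2s+s\|\lesssim\|s\|_Y$. Then use (2.1).

For (b), we may assume that $T$ meets $K$, so that no vertex of $T$ lies on $\Gamma_D$. The function $\varphi:=\sum_{z\in T}\varphi_z$ is nonnegative, and $\varphi\ge3^{-5}$ on $T$. Therefore
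$$3^{-5}\mu(T)\le\langle\mu,\varphi\rangle=\langle\mu',\varphi\rangle-\alpha(A(v-v'),A\varphi)-(v-v',\varphi).$$
Since $\|A\varphi\|+\|\varphi\|\lesssim h_T^{-1}$, the claim holds with $d_T:=\|A(v-v')\|_{0,\omega_T}+\|v-v'\|_{0,\omega_T}$. □

## 5 Reliability of the error estimator

**Theorem 5.1** *For every $\mathcal T\in\mathbb T$ we have $\operatorname{err}_{\mathcal T}+\operatorname{osc}_{\mathcal T}\lesssim\eta_{\mathcal T}$.*

The proof rests on a bound for the residual. If $\mathcal T'$ refines $\mathcal T$, let $\mathcal R(\mathcal T,\mathcal T')$ be the set of triangles of $\mathcal T$ that touch a triangle of $\mathcal T\setminus\mathcal T'$.

**Lemma 5.2** *We have $\|r_{\mathcal T}\|\lesssim\eta_{\mathcal T}$. If $\mathcal T'$ refines $\mathcal T$, then*
$$|(r_{\mathcal T},Aw)|\lesssim\eta_{\mathcal T}\big(\mathcal R(\mathcal T,\mathcal T')\big)\,\|w\|_Y,\qquad w\in Y_{\mathcal T'}.\tag{5.1}$$

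*Proof* Let $w\in Y$. By (3.1) we may replace $w$ by $w_W-Iw_W$ in $(r_{\mathcal T},Aw)$. Then (4.1), (3.3) and the trace inequality give
$$|(r_{\mathcal T},Aw)|\lesssim\sum_{T\in\mathcal T}\eta_{\mathcal T}(T)\sum_{T'\subset\omega_T}e_{T'}(w_W).$$
The multiplier term has been estimated with the maximum norm bound in (3.3). By (2.1), $\sum_Te_T(w_W)^2\lesssim\|w\|_Y^2$. The choice $w=Gr_{\mathcal T}$ proves the first claim. If $w\in Y_{\mathcal T'}$, then $e_T(w_W)=0$ for $T\in\mathcal T\cap\mathcal T'$, which proves (5.1). □

*Proof of Theorem 5.1* Apply (2.10) to the exact and the discrete pair. By Lemma 5.2, the first three terms of (4.4) are $\lesssim\eta_{\mathcal T}$. So are $\|\xi-\xi_{\mathcal T}\|_Y$ and $\|\sigma-\sigma_{\mathcal T}\|_{-2}\le\|G(\sigma-\sigma_{\mathcal T})\|$.

For a multiplier $\mu$ and $w\in W$ we have $\langle\mu-\hat\mu,w\rangle=\langle\mu,w-\sum_zw(z)\lambda_z\rangle$. The linear interpolation error on $T$ is $\lesssim h_T|w|_{2,T}$ in the maximum norm. Hence
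$$\|\mu-\hat\mu\|_{-2}\lesssim m_{\mathcal T}(\mu).\tag{5.2}$$
With $\mu=\sigma_{\mathcal T}$ this completes the bound for $\operatorname{err}_{\mathcal T}$. The bound for $\operatorname{osc}_{\mathcal T}$ follows from (4.3) and $\operatorname{osc}_T(\xi_{\mathcal T})\le\operatorname{res}_T(\xi_{\mathcal T})$. □

## 6 Efficiency of the error estimator and quasi-best approximation

We introduce
$$\operatorname{best}_{\mathcal T}:=\min_{v\in Y_{\mathcal T}}\|\xi-v\|_Y+\min_{\tau\in M_{\mathcal T}}\|\sigma-\tau\|_{-2}+\operatorname{osc}_{\mathcal T},$$
$$a_T^2:=e_T(\xi_W)^2+h_T^2\sigma(T)^2+\operatorname{osc}_T^2.$$
The two minima are unconstrained. The number $a_T$ depends on the triangle $T$ but not on the mesh containing it.

**Theorem 6.1** *For every $\mathcal T\in\mathbb T$,*
$$\eta_{\mathcal T}\approx\operatorname{err}_{\mathcal T}+\operatorname{osc}_{\mathcal T}\approx\operatorname{best}_{\mathcal T}\approx\Big(\sum_{T\in\mathcal T}a_T^2\Big)^{1/2}.\tag{6.1}$$

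We first prove an efficiency bound for arbitrary discrete pairs.

**Lemma 6.2** *For $v\in Y_{\mathcal T}$ and $\tau=\sum_z\tau_z\delta_z\in M_{\mathcal T}$,*
$$\sum_T\operatorname{res}_T(v)^2+\sum_zh_z^2\tau_z^2\lesssim\|\xi-v\|_Y^2+\|\sigma-\tau\|_{-2}^2+\operatorname{osc}_{\mathcal T}^2.$$

*Proof* Let $\tilde r$ be the $L^2$-projection of $r(v,\tau)$ onto the closed subspace $AW$. Since $r(\xi,\sigma)=0$, we have $\|\tilde r\|\lesssim\|\xi-v\|_Y+\|\sigma-\tau\|_{-2}$. For $\mu=\tau$, the left-hand side of (4.1) equals $(\tilde r,Aw)$. We use local test functions (cf. [30]), and write $\Pi$ for the projections onto $P_k$.

On a triangle $T$, take $w=(\lambda_0\lambda_1\lambda_2)^2\,\Pi\mathcal Lv$. The edge terms and the Dirac masses do not contribute, and inverse estimates give
$$h_T^2\|\mathcal Lv\|_{0,T}\lesssim\|\tilde r\|_{0,T}+\operatorname{osc}_T(v).$$

For an edge $E$, let $(x_1,x_2)$ be tangential and normal coordinates centered at its midpoint. Choose $0\le\chi_0\in C_c^\infty(-1,1)$ equal to one near zero. On $\omega_E$ put $\chi:=\chi_0(x_1/l)\chi_0(x_2/l)$, where $l\approx|E|$ is so small that $\chi$ vanishes near all other edges. Extend $\chi$ by zero and take
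$$w=\chi\,(\Pi[\partial_\nu q])(x_1)\qquad\text{and}\qquad w=x_2\,\chi\,(\Pi[q])(x_1).$$
The first function has zero normal derivative on $E$, and the second has zero trace. Both belong to $W$ and vanish at all vertices. We obtain
$$|E|^{3/2}\|[\partial_\nu q]\|_{0,E}+|E|^{1/2}\|[q]\|_{0,E}\lesssim\|\tilde r\|_{0,\omega_E}+\sum_{T\subset\omega_E}\big(h_T^2\|\mathcal Lv\|_{0,T}+\operatorname{osc}_T(v)\big).$$

Finally, $w=\varphi_z$ gives $h_z|\tau_z|\lesssim\|\tilde r\|_{0,\omega_z}+\sum_{T\subset\omega_z}\operatorname{res}_T(v)$. We square and sum these estimates and apply (4.3). □

*Proof of Theorem 6.1* By (2.6), $\|\xi-\xi_{\mathcal T}\|_Y\lesssim\|y-y_{\mathcal T}\|+\|p-p_{\mathcal T}\|$. With Theorem 5.1 this gives
$$\operatorname{best}_{\mathcal T}\lesssim\operatorname{err}_{\mathcal T}+\operatorname{osc}_{\mathcal T}\lesssim\eta_{\mathcal T}.$$

Let $v$ and $\tau$ attain the minima in $\operatorname{best}_{\mathcal T}$. There is $\phi\in L^2(\Omega)$ with $\|\phi\|=\|\sigma-\tau\|_{-2}$ and $\langle\sigma-\tau,w\rangle=(\phi,Aw)$ for all $w\in W$. If $T$ meets $K$, Lemma 3.1 yields
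$$h_T\sigma(T)\lesssim\sum_{z\in T}h_z\langle\sigma,\varphi_z\rangle\lesssim\sum_{z\in T}\big(h_z|\tau_z|+\|\phi\|_{0,\omega_z}\big).$$
Lemma 6.2 now shows that
$$m_{\mathcal T}(\sigma)\lesssim\operatorname{best}_{\mathcal T}.\tag{6.2}$$
By (2.1) and Lemma 3.2, $\|\xi-v\|_Y^2\approx\sum_Te_T(\xi_W)^2$. Together with (6.2) and (5.2) for $\mu=\sigma$, this proves the last equivalence in (6.1).

It remains to show $\eta_{\mathcal T}\lesssim\operatorname{best}_{\mathcal T}$. Put $d:=\|\xi-\xi_{\mathcal T}\|_Y$. We compare $\xi_{\mathcal T}$ with $v$ by Lemma 4.1(a), and $\sigma_{\mathcal T}$ with $\sigma$ by Lemma 4.1(b). With Lemma 6.2 and (6.2) we obtain
$$\eta_{\mathcal T}\lesssim\operatorname{best}_{\mathcal T}+d.$$
For the exact and the discrete pair, (3.1) and Lemma 5.2 give
$$\rho=(r_{\mathcal T},A(\xi_{\mathcal T}-\xi))=(r_{\mathcal T},A(v-\xi))\lesssim\eta_{\mathcal T}\operatorname{best}_{\mathcal T}.$$
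Hence $d\lesssim\eta_{\mathcal T}^{3/4}\operatorname{best}_{\mathcal T}^{1/4}$ by (2.11), and Young's inequality finishes the proof. □

## 7 Linear convergence and instance optimality

**Theorem 7.1** *Under the assumptions of Sects. 2 and 3, the adaptive algorithm has the following properties.*

(a) *For each $\theta\in(0,1]$ there is $C$ such that $\eta_{\ell+j}\le C\,2^{-j/C}\eta_\ell$ for all $\ell,j\ge0$.*

(b) *There is $\theta_*>0$ such that for each $\theta\le\theta_*$ there is $C$ with the following property. If $\ell\ge0$ and $\mathcal T_*\in\mathbb T$ satisfy $\#\mathcal T_\ell-\#\mathcal T_0\ge C(\#\mathcal T_*-\#\mathcal T_0)$, then*
$$\operatorname{err}_\ell+\operatorname{osc}_\ell\le C\operatorname{best}_{\mathcal T_*}.\tag{7.1}$$

*The constants $C$ and $\theta_*$ do not depend on $\varepsilon,\beta,y^d,u^d,\psi$.*

We begin with three consequences of the preceding results. The quantity $\operatorname{best}_{\mathcal T}$ does not increase under refinement. Hence (6.1) gives
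$$\eta_{\mathcal T'}\lesssim\eta_{\mathcal T}\qquad\text{if }\mathcal T'\text{ refines }\mathcal T.\tag{7.2}$$
By (M2) and the last expression in (6.1),
$$\eta_{\mathcal T\wedge\mathcal T'}\lesssim\eta_{\mathcal T}+\eta_{\mathcal T'}\qquad\text{for all }\mathcal T,\mathcal T'\in\mathbb T.\tag{7.3}$$
Finally, let $\mathcal T'$ refine $\mathcal T$ and apply Lemma 2.3 to the two discrete pairs. By (3.1), Lemma 5.2 and (7.2), for every $v\in Y_{\mathcal T}$,
$$\rho(\mathcal T,\mathcal T')=-(r_{\mathcal T},A(\xi_{\mathcal T'}-v))\ge0,\qquad\|\xi_{\mathcal T'}-\xi_{\mathcal T}\|_Y^4\lesssim\rho(\mathcal T,\mathcal T')\,\eta_{\mathcal T}^2.\tag{7.4}$$

Three lemmas prepare the proof of the theorem.

**Lemma 7.2** *Let $m\ge0$ and $v\in Y_m$, and let $\mu$ be a multiplier. With $\omega_T$ taken in $\mathcal T_j$ for $T\in\mathcal M_j$,*
$$\sum_{j\ge m}\sum_{T\in\mathcal M_j}\big(\operatorname{res}_T(v)^2+h_T^2\mu(\omega_T)^2\big)\lesssim\sum_{T\in\mathcal T_m}\big(\operatorname{res}_T(v)^2+h_T^2\mu(T)^2\big).$$

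*Proof* No triangle is marked twice. Fix $\tilde T\in\mathcal T_m$ and $i\ge0$, and consider the marked triangles $T$ that arise from $\tilde T$ by $i$ bisections. They do not overlap, and $h_T^2=2^{-i}h_{\tilde T}^2$. The jumps vanish inside $\tilde T$, so $\sum_T\operatorname{res}_T(v)^2\le2^{-i/2}\operatorname{res}_{\tilde T}(v)^2$.

Their patches lie in the $\mathcal T_m$-patch $\omega_{\tilde T}$. They have bounded overlap, because their diameters are $\lesssim h_T$. Hence $\sum_Th_T^2\mu(\omega_T)^2\lesssim2^{-i}h_{\tilde T}^2\mu(\omega_{\tilde T})^2$. Summation over $i$ and $\tilde T$ proves the claim. □

**Lemma 7.3** *For all integers $\ell\ge0$, $L\ge1$ and $n\ge8$,*
$$\theta\,\eta_{\ell+nL}^2\lesssim\big(L^{-1}+(\log n)^{-1/8}\big)\,\eta_\ell^2.$$

*Proof* Write $\rho_{ij}:=\rho(\mathcal T_i,\mathcal T_j)$ and $d_{ij}:=\|\xi_j-\xi_i\|_Y$. We first find a long stretch of levels on which the discrete solution hardly moves.

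For $1\le i\le n$ put $\ell_i:=\ell+iL$ and $x_i:=A(\xi_\ell-\xi_{\ell_i})$. By Lemma 5.2, (2.10) and (7.2), $\|r_{\ell_i}\|+\|x_i\|\lesssim\eta_\ell$. By (3.1) and (7.4),
$$(r_{\ell_i},x_j)=0\quad(j\le i),\qquad(r_{\ell_i},x_j)=\rho_{\ell_i\ell_j}\ge0\quad(j>i).$$
Hilbert's inequality [20] states that the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has spectral norm at most $\pi$. We apply it to each coordinate in an orthonormal basis of $L^2(\Omega)$ and obtain
$$\sum_{i<j}\frac{\rho_{\ell_i\ell_j}}{j-i}=\sum_{i\ne j}\frac{(r_{\ell_i},x_j)}{j-i}\le\pi\Big(\sum_i\|r_{\ell_i}\|^2\Big)^{1/2}\Big(\sum_j\|x_j\|^2\Big)^{1/2}\lesssim n\,\eta_\ell^2.$$
On the other hand, $\sum_{i<j}1/(j-i)\ge n(\log n-1)\ge\frac12n\log n$. So there are levels $m,m'$ in $[\ell,\ell+nL]$ with $m'\ge m+L$ and $\rho_{mm'}\lesssim\eta_\ell^2/\log n$. By (7.4), $d_{mm'}\lesssim(\log n)^{-1/4}\eta_\ell$.

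For $m\le j\le m'$, we use (7.4) with $v=\xi_m$ and get $\rho_{jm'}\lesssim\eta_\ell\,d_{mm'}$. A further application of (7.4) and the triangle inequality yields
$$d_{jm'}+d_{mj}\lesssim(\log n)^{-1/16}\eta_\ell,\qquad m\le j\le m'.\tag{7.5}$$

On $\mathcal T_j$ we now compare $\xi_j$ with the coarse solution $\xi_m$, and $\sigma_j$ with the fine multiplier $\sigma_{m'}$. Both $r_j$ and $r_{m'}$ are orthogonal to $AW_j$, so Lemma 4.1 applies:
$$\theta\eta_j^2\le\eta_j(\mathcal M_j)^2\lesssim\sum_{T\in\mathcal M_j}\big(\operatorname{res}_T(\xi_m)^2+h_T^2\sigma_{m'}(\omega_T)^2\big)+d_{mj}^2+d_{jm'}^2.$$
Lemma 4.1(b) on $\mathcal T_m$ also gives $m_{\mathcal T_m}(\sigma_{m'})\lesssim\eta_m+d_{mm'}\lesssim\eta_\ell$. Summing over $m\le j<m+L$ and using Lemma 7.2 and (7.5), we arrive at
$$\theta\sum_{j=m}^{m+L-1}\eta_j^2\lesssim\big(1+L(\log n)^{-1/8}\big)\eta_\ell^2.$$
By (7.2), the sum on the left is $\gtrsim L\,\eta_{\ell+nL}^2$. □

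**Lemma 7.4** *There are $c_*,\theta_*>0$, independent of $\varepsilon$, $\beta$ and the data, with the following property. If $\mathcal T'$ refines $\mathcal T$ and $\eta_{\mathcal T'}\le c_*\eta_{\mathcal T}$, then $\mathcal R=\mathcal R(\mathcal T,\mathcal T')$ satisfies $\eta_{\mathcal T}(\mathcal R)^2\ge\theta_*\eta_{\mathcal T}^2$.*

*Proof* Put $d:=\|\xi_{\mathcal T'}-\xi_{\mathcal T}\|_Y$. By (5.1), $\rho(\mathcal T,\mathcal T')\lesssim\eta_{\mathcal T}(\mathcal R)\,d$. Hence (7.4) gives $d\lesssim\eta_{\mathcal T}(\mathcal R)^{1/3}\eta_{\mathcal T}^{2/3}$.

If $T\in\mathcal T\setminus\mathcal R$, all triangles of $\omega_T$ belong to $\mathcal T'$. Lemma 4.1(a) on $\mathcal T'$ and Lemma 4.1(b) on $\mathcal T$ therefore give $\eta_{\mathcal T}(\mathcal T\setminus\mathcal R)\lesssim\eta_{\mathcal T'}+d$. Altogether,
$$\eta_{\mathcal T}\lesssim\eta_{\mathcal T'}+\eta_{\mathcal T}(\mathcal R)^{1/3}\eta_{\mathcal T}^{2/3}.$$
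For small $c_*$ the first term on the right can be absorbed. □

*Proof of Theorem 7.1* Choose $L$ and $n$ in Lemma 7.3 so large that $\eta_{\ell+nL}\le\eta_\ell/2$ for all $\ell$. Together with (7.2), this proves (a).

For (b), by (6.1) it suffices to bound $\eta_\ell$ by a multiple of $\eta_*:=\eta_{\mathcal T_*}$. If $\mathcal T_*=\mathcal T_0$, this is (7.2). Otherwise, suppose that $\eta_\ell>C_1\eta_*$, with $C_1$ to be fixed. By (7.2), $\eta_*\lesssim\eta_j/C_1$ for $j\le\ell$.

We compare $\mathcal T_j$ with the mesh
$$\mathcal T_j':=\mathcal T_j\vee(\mathcal T_{j+m}\wedge\mathcal T_*).$$
It adds to $\mathcal T_j$ those bisections of $\mathcal T_*$ that the algorithm performs during its next $m$ steps. By (7.2), (7.3) and (a),
$$\eta_{\mathcal T_j'}\lesssim\eta_{j+m}+\eta_*\lesssim\big(C2^{-m/C}+C_1^{-1}\big)\eta_j.$$
Fix $m$ and $C_1$ so large that $\eta_{\mathcal T_j'}\le c_*\eta_j$. By Lemma 7.4, the set $\mathcal R(\mathcal T_j,\mathcal T_j')$ satisfies the marking criterion. Since $\mathcal M_j$ is minimal,
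$$\#\mathcal M_j\lesssim\#(\mathcal T_j\setminus\mathcal T_j')\le\#\Big(\mathcal B(\mathcal T_*)\cap\big(\mathcal B(\mathcal T_{j+m})\setminus\mathcal B(\mathcal T_j)\big)\Big).$$
Each element of $\mathcal B(\mathcal T_*)$ is counted on the right for at most $m$ values of $j$. Thus (M3) gives
$$\#\mathcal T_\ell-\#\mathcal T_0\le C_2(\#\mathcal T_*-\#\mathcal T_0).$$
This contradicts the hypothesis of (b) once its constant exceeds $C_2$. Hence $\eta_\ell\le C_1\eta_*$. □

The constants produced by this argument are very large, and we do not claim that they are realistic.

## 8 The rate of convergence

Let $\Lambda:=\|f\|+\|g\|_{2,\Omega}+\|\psi\|_{C(K)}$.

**Theorem 8.1** *Under the assumptions of Sects. 2 and 3, for each $\theta\le\theta_*$ there is $C$, independent of $\varepsilon$, $\beta$ and the data, such that*
$$\operatorname{err}_\ell+\operatorname{osc}_\ell\le\frac{C\Lambda}{\#\mathcal T_\ell},\qquad\ell\ge0.$$

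In view of Theorem 7.1, it is enough to exhibit good meshes. We construct them by thresholding, as in [3], using two lemmas.

**Lemma 8.2** *We have $\sigma(K)+\|\xi\|_Y+\|\xi_W\|_{W^{2,t}(\Omega)}\lesssim\Lambda$.*

*Proof* With $w_0$ from (3.2), put $u_0:=Q_1Aw_0$. Then $(\varepsilon+\beta G)u_0=w_0$ and $\|u_0\|\lesssim1$. The control $-\|\psi\|_{C(K)}u_0$ is feasible, so $\|u\|+\|y\|\lesssim\Lambda$. By (2.4a) and (2.4b),
$$\sigma(K)\le\langle\sigma,w_0\rangle=(\varepsilon\sigma+\beta G\sigma,u_0)=-\big(\alpha(u-u^d)+G(y-y^d),u_0\big)\lesssim\Lambda.$$
Hence $\|p\|\lesssim\Lambda$, and (2.6) bounds $\|\xi\|_Y$. Since $A\xi=g+\alpha^{-1}G(f-\xi-\sigma)$, the last bound follows from (2.2) and (2.1). □

**Lemma 8.3** *Let $\mathcal F$ be the set of all triangles occurring in meshes of $\mathbb T$. For every $\delta>0$,*
$$\#\{T\in\mathcal F\mid a_T>\delta\}\lesssim(\Lambda/\delta)^{2/3}.$$

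*Proof* We count separately for each of the three terms in $a_T$. Let $\mathcal F_j$ be the set of triangles of generation $j$, and put $h:=2^{-j/2}$. Then $h_T\approx h$ on $\mathcal F_j$ and $\#\mathcal F_j\lesssim h^{-2}$. We shall use the elementary bound
$$\sum_{j\ge0}\min\big((R/h)^2,\ Mh/R\big)\lesssim M^{2/3},\qquad R,M>0.\tag{8.1}$$

*Step 1: multiplier and oscillation.* By Lemma 8.2, (4.3) and the Cauchy–Schwarz inequality,
$$\sum_{T\in\mathcal F_j}\big(h_T\sigma(T)+\operatorname{osc}_T\big)\lesssim\Lambda h.$$
So the number of summands exceeding $\delta$ is $\lesssim\min(h^{-2},h\Lambda/\delta)$, and (8.1) applies with $R=1$.

*Step 2: triangles near the corners.* It remains to treat $e_T(\xi_W)$. We write
$$-\Delta\xi_W=g+\tilde q,\qquad\tilde q:=\alpha^{-1}G(f-\xi-\sigma)-c\xi+\Delta\xi_S.$$
The last two terms of $\tilde q$ lie in $Y$ and have norm $\lesssim\Lambda$. Hence $\|\tilde q\|_{L^t(\Omega)}\lesssim\Lambda$, and there is a measure $\mu$ with
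$$|\mu|\lesssim\Lambda,\qquad(\tilde q,-\Delta w)=\langle\mu,w\rangle\quad(w\in W).\tag{8.2}$$
Put $\gamma:=1-2/t\in(0,1)$. For $U\subset\Omega$ of diameter $\lesssim R$, Hölder's inequality gives
$$|\xi_W|_{2,U}+\|\tilde q\|_{0,U}\lesssim\Lambda R^\gamma.\tag{8.3}$$

Cover $\overline\Omega$ without its corners by discs $B_i$ whose radii $R_i$ are comparable to their distance from the corners. We choose them so that $\Omega\cap4B_i$ is either the concentric disc $4B_i$ or a half disc whose diameter lies in one side. We also arrange that each dyadic interval contains boundedly many of the $R_i$.

A triangle that lies in none of the discs $2B_i$ has distance $\lesssim h_T$ from a corner. There are boundedly many such triangles in each generation, and for them $e_T(\xi_W)\lesssim\Lambda h^\gamma$ by (8.3). The number of those with $e_T(\xi_W)>\delta$ is zero for small $\Lambda/\delta$ and grows at most logarithmically in $\Lambda/\delta$. It is therefore $\lesssim(\Lambda/\delta)^{2/3}$.

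*Step 3: the remaining triangles.* Fix $B=B_i$ and $R=R_i$. We claim that
$$\sum_{T\in\mathcal F_j,\ T\subset2B}e_T(\xi_W)\lesssim\Lambda R^\gamma\,\frac hR.\tag{8.4}$$
This sum has $\lesssim(R/h)^2$ terms. Granting (8.4), the bound (8.1) shows that $\lesssim(\Lambda R_i^\gamma/\delta)^{2/3}$ triangles in $2B_i$ satisfy $e_T(\xi_W)>\delta$. Since $\sum_iR_i^{2\gamma/3}\lesssim1$, the lemma follows.

To prove (8.4) for a half disc, we extend $\tilde q$ to $4B$ by odd reflection across a Dirichlet side, or by even reflection across a Neumann side. We apply (8.2) to the odd or even part of a test function. This shows that $-\Delta\tilde q=\mu^*$ in $4B$, where $\mu^*$ is a measure on $4B$ of the same parity with $|\mu^*|\lesssim\Lambda$. For a full disc, $\mu^*$ is the restriction of $\mu$. Put
$$\Phi(x):=\frac1{8\pi}|x|^2\log\frac{|x|}R,\qquad\zeta:=\Phi*\mu^*.$$
Then $\Delta^2\zeta=\mu^*$ and $|\zeta|_{2,4B}\lesssim\Lambda R$. The function $H:=\tilde q+\Delta\zeta$ is harmonic in $4B$. By (8.3) and interior estimates, $|H|_{n,3B}\lesssim\Lambda R^{\gamma-n}$ for $n\le2$.

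The difference $v:=\xi_W-\zeta$ solves $-\Delta v=g+H$. In the case of a half disc it satisfies the homogeneous boundary condition on the diameter, by parity. We subtract an affine function with the same boundary condition to remove the lower order norms. Local elliptic regularity then gives
$$|v|_{4,\Omega\cap2B}\lesssim R^{-2}|v|_{2,\Omega\cap3B}+R^{-1}|g+H|_{1,\Omega\cap3B}+|g+H|_{2,\Omega\cap3B}\lesssim\Lambda R^{\gamma-2}.$$
Since $e_T(v)\lesssim h^2|v|_{4,T}$, the Cauchy–Schwarz inequality proves (8.4) for $v$.

For $\zeta$, fix $x\in4B$. If $\operatorname{dist}(x,T)\le h$, we subtract the quadratic polynomial $(8\pi)^{-1}|\cdot-x|^2\log(h/R)$ and find $e_T(\Phi(\cdot-x))\lesssim h$. There are boundedly many such $T\in\mathcal F_j$. If $nh<\operatorname{dist}(x,T)\le(n+1)h$ with $n\ge1$, then
$$e_T(\Phi(\cdot-x))\lesssim h^3|\Phi(\cdot-x)|_{5,T}\lesssim h\,n^{-3},$$
and there are $\lesssim n$ such triangles. Hence $\sum_{T\in\mathcal F_j}e_T(\Phi(\cdot-x))\lesssim h$, uniformly in $x$. As $e_T$ is a seminorm, integration against the variation of $\mu^*$ gives $\sum_Te_T(\zeta)\lesssim\Lambda h\lesssim\Lambda R^\gamma h/R$. This proves (8.4). □

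*Proof of Theorem 8.1* Since $a_T\lesssim\Lambda$ on $\mathcal T_0$, we may assume that $\Lambda>0$ and $N:=\#\mathcal T_\ell-\#\mathcal T_0\ge1$. Starting from $\mathcal T_0$, repeatedly mark and refine all triangles with $a_T>\delta$. By Lemma 8.3 and (M3), this ends with a mesh $\mathcal T_*$ such that $a_T\le\delta$ on $\mathcal T_*$ and $\#\mathcal T_*-\#\mathcal T_0\lesssim(\Lambda/\delta)^{2/3}$.

Take $\delta=C'\Lambda N^{-3/2}$, with $C'$ so large that Theorem 7.1(b) applies and $\#\mathcal T_*\le\#\mathcal T_0+N$. By (6.1),
$$\operatorname{best}_{\mathcal T_*}\lesssim(\#\mathcal T_*)^{1/2}\delta\lesssim C'\Lambda/N.$$
The assertion follows from (7.1) and $N\approx\#\mathcal T_\ell$. □

## 9 Two examples

In both examples,
$$\Omega=(-2,2)^2,\qquad\Gamma_D=\emptyset,\qquad K=\overline\Omega,\qquad c=\alpha=1,$$
so that $S=\{0\}$.

**Example 1** (Sharpness of the rate)

**Proposition 9.1** *For all $\varepsilon,\beta$ and every $N\ge\#\mathcal T_0$ there are data with $\Lambda\lesssim1$ such that $\operatorname{err}_{\mathcal T}\gtrsim N^{-1}$ for all $\mathcal T\in\mathbb T$ with $\#\mathcal T\le N$.*

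*Proof* Let $\chi\ne0$ be smooth with compact support in the open unit disc. Choose $n^2$ disjoint discs in $\Omega$ with radius $1/n$ and centers $x_i$, and put $\xi:=n^{-4}\sum_i\chi(n(\cdot-x_i))$. The derivatives of $\xi$ up to order four are bounded uniformly in $n$.

Take $g=0$ and a constant $f$, independent of $n$, so large that $\sigma:=f-\xi-A^2\xi\ge0$. Define $y,u$ by (2.5) and set $\psi:=\varepsilon u+\beta y$. Then $(\xi,\sigma)$ is admissible, its residual vanishes, and $\Lambda\lesssim1$.

The edges of $\mathcal T$ meet $\lesssim\sum_T(1+nh_T)\lesssim N+n\sqrt N$ of the discs. If $n$ is a sufficiently large multiple of $\sqrt N$, at least half of the discs lie inside single triangles. On each of them, the $L^2$-distance of $A\xi$ from $P_k$ is $\gtrsim n^{-3}$, because $\Delta\chi$ is not a polynomial. Hence $\operatorname{err}_{\mathcal T}\gtrsim\|\xi-\xi_{\mathcal T}\|_Y\gtrsim n^{-2}\approx N^{-1}$. □

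**Example 2** (A layer created by the regularization)

Let $\beta=1$ and $y^d=u^d=0$. Let $\sigma^0$ be arc length on the unit circle, and let $\xi^0\in Y$ solve the linear equation $A\xi^0+G(\xi^0+\sigma^0)=0$. Then $u^0:=A\xi^0\in H^1(\Omega)$, and $\xi^0\in C^1(\overline\Omega)$ by (2.1). We take the Lipschitz obstacle
$$\psi(x):=\xi^0(x)+\big||x|-1\big|,$$
which does not depend on $\varepsilon$. Let $u^\varepsilon$ be the optimal control. For $\varepsilon=0$ it is $u^0$, by Lemma 2.2.

**Theorem 9.2** *Fix any polynomial degree. There are $c_1,c_2>0$ such that, for all large $N$ and $\varepsilon=c_1/N$,*
$$\|u^\varepsilon-v\|\ge c_2N^{-1/2}$$
*for every $\mathcal T\in\mathbb T$ with $\#\mathcal T\le N$ and every, possibly discontinuous, piecewise polynomial $v$ of that degree on $\mathcal T$.*

We first identify the layer. Let $b_\varepsilon(x):=\max\big(0,\,1-\varepsilon^{-1}\big||x|-1\big|\big)$.

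**Lemma 9.3** *As $\varepsilon\to0$, we have $\|u^\varepsilon-(u^0-b_\varepsilon)\|=o(\varepsilon^{1/2})$.*

*Proof* Put $\tilde\sigma:=b_\varepsilon/\varepsilon$, and let $\tilde\xi\in Y$ solve $r(\tilde\xi,\tilde\sigma)=0$. For $w\in H^2(\Omega)$, the integral of $w$ over the circle $|x|=R$ is Lipschitz in $R\in[\frac12,\frac32]$ with constant $\lesssim\|w\|_{2,\Omega}$, by the trace theorem. Therefore $\|G(\tilde\sigma-\sigma^0)\|\lesssim\varepsilon$, and so $\|\tilde\xi-\xi^0\|_Y\lesssim\varepsilon$.

The functions (2.5) associated with $(\tilde\xi,\tilde\sigma)$ satisfy
$$\tilde u=A\tilde\xi-\varepsilon\tilde\xi-b_\varepsilon,\qquad\varepsilon\tilde u+\tilde y=(1-\varepsilon^2)\tilde\xi+2\varepsilon A\tilde\xi-\varepsilon b_\varepsilon.$$
In particular, $\|\tilde u-(u^0-b_\varepsilon)\|\lesssim\varepsilon$. Consider the obstacle
$$\tilde\psi:=(1-\varepsilon^2)\tilde\xi+2\varepsilon A\tilde\xi+\big||x|-1\big|-\varepsilon.$$
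The gap $\tilde\psi-\varepsilon\tilde u-\tilde y$ equals $\max(0,||x|-1|-\varepsilon)$, which vanishes on the support of $\tilde\sigma$. By Lemma 2.2, $\tilde u$ is the optimal control for $\tilde\psi$.

The feasible sets for $\psi$ and $\tilde\psi$ are translates of each other by $(\varepsilon+G)^{-1}(\psi-\tilde\psi)$. The optimal controls are the projections of zero onto these sets in the norm $(\|u\|^2+\|Gu\|^2)^{1/2}$. Since projections are nonexpansive,
$$\|u^\varepsilon-\tilde u\|\lesssim\|(\varepsilon+G)^{-1}(\psi-\tilde\psi)\|\le\|\xi^0-(1-\varepsilon^2)\tilde\xi+\varepsilon\|_Y+2\|Q_2A\tilde\xi\|\lesssim\varepsilon+\|Q_2u^0\|.$$
Finally, $u^0$ lies in $H^1(\Omega)$, which is the domain of $A^{1/2}$. The spectral theorem and dominated convergence give
$$\varepsilon^{-1/2}\|Q_2u^0\|=\|(\varepsilon A)^{1/2}(1+\varepsilon A)^{-1}A^{1/2}u^0\|\to0.\qquad\square$$

*Proof of Theorem 9.2* After forming the overlay with a uniform mesh, we may assume that $\#\mathcal T\lesssim N$ and $h_T\lesssim N^{-1/2}$ for all $T\in\mathcal T$. Let $\Pi$ be the $L^2$-projection onto the piecewise polynomials, and let $Z$ be the support of $b_\varepsilon$.

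Call $T$ *large* if $h_T\ge L\varepsilon$. For such $T$ we have $|T\cap Z|\lesssim\varepsilon h_T\le|T|/L$. An inverse estimate gives
$$\|\Pi b_\varepsilon\|_{0,T\cap Z}\lesssim L^{-1/2}\|b_\varepsilon\|_{0,T}.$$
Fix $L$ so that the left-hand side is at most $\frac12\|b_\varepsilon\|_{0,T}$.

The other triangles have total area $\lesssim NL^2\varepsilon^2=c_1L^2\varepsilon$, whereas $\|b_\varepsilon\|^2=4\pi\varepsilon/3$. For small $c_1$, the large triangles therefore carry at least half of $\|b_\varepsilon\|^2$. It follows that
$$\|b_\varepsilon-\Pi b_\varepsilon\|_{0,Z}\gtrsim\varepsilon^{1/2}.$$

The triangles that meet $Z$ lie in a neighborhood $U_N$ of the unit circle of width $O(N^{-1/2})$. Hence, uniformly in $\mathcal T$,
$$\|u^0-\Pi u^0\|_{0,Z}\lesssim N^{-1/2}|u^0|_{1,U_N}=o(\varepsilon^{1/2}).$$
With Lemma 9.3 we conclude that $\|u^\varepsilon-\Pi u^\varepsilon\|\gtrsim\varepsilon^{1/2}=(c_1/N)^{1/2}$ for large $N$. □

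For the same data and $\theta\le\theta_*$, Theorem 8.1 gives $\|u^\varepsilon-u_\ell\|\le C/\#\mathcal T_\ell$ for all $\varepsilon\in[0,1]$. At $\varepsilon=0$ the discrete control $u_\ell=A\xi_\ell$ is itself piecewise polynomial. The loss in Theorem 9.2 is thus caused by the regularization, and the pointwise formula for the control avoids it.
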